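# By how much must the Pareto principle be relaxed under gradual ambiguity perceptions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals have variational Bewley preferences and linearly independent tastes, a Paretian planner of the same type must be utilitarian and can weight only individuals who share a most plausible belief (Nakamura, 2025). This paper measures how far both conclusions survive when the planner follows unanimity only if it withstands a sure handicap $\varepsilon$. For every continuous, increasing, quasi-concave social welfare function, we find the least $\varepsilon$ that a planner can meet without accepting a statewise dominated act. Neither completeness nor transitivity over acts is assumed. For relative-entropy perceptions with a common scale, this margin has an explicit limit as states become fine. In units of that scale, the limit is the Shannon capacity of the set of marginal welfare weights when beliefs agree, a Rényi-type divergence of beliefs when the planner is utilitarian, and at least the sum of two such terms in general. If the welfare function is translation invariant, an expected welfare maximizer attains the limit.

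## 1 Introduction

Under uncertainty, the Pareto principle restricts a planner in two ways. It pushes the evaluation of outcomes toward utilitarianism (Harsanyi, 1955), and it requires agreement in beliefs among the individuals who count (Mongin, 1998). These restrictions persist under weaker rationality assumptions (Mongin and Pivato, 2015; Zuber, 2016; Danan et al., 2016).

Nakamura (2025) established both restrictions for the variational Bewley preferences of Faro (2015), in which an agent grades priors by their plausibility. When tastes are linearly independent, the slightest disagreement about the most plausible prior forces the planner to ignore someone. Nakamura left open whether a reasonable weakening of the Pareto principle restores a possibility.

This paper asks how large the weakening has to be. We require the planner to rank an act $f$ weakly above $g$ whenever everyone does so even after $g$ is improved by a sure amount $\varepsilon$. For expected utility or Bewley individuals with unbounded utilities, such a margin is useless, since any conflict can be scaled up beyond it. With gradual perceptions, the least workable margin can be positive and finite.

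Our first result computes this margin for arbitrary perception functions, maintaining linear independence of tastes. The planner ranks outcomes by any continuous, increasing, quasi-concave social welfare function and never accepts an act that is strictly worse in every state. The least margin is the max-min value of a game between welfare weights and priors. If the welfare function is translation invariant, then adding transitivity and statewise monotonicity gives the min-max value of the same game. That value is attained by maximizing expected welfare.

Our main result concerns perception functions $\theta D(\cdot\,\|\,q_i)$, where $D$ is relative entropy and $\theta$ is common to all. As states become fine, the two values converge to one explicit number. With a common prior, it is $\theta$ times the Shannon capacity of the planner's set of marginal welfare weights. For an anonymous planner, this capacity is the largest Theil index of those weights: zero for utilitarianism, less than $0.2$ for the Gini criterion in a society of any size, and $\log n$ for maximin among $n$ individuals. We also derive a stability version of Nakamura's theorem with the optimal order of error.

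The closest quantitative work is Nascimento (2026), who showed that bounded Pareto violations characterize approximately utilitarian aggregation when all agents, including the planner, have vNM utilities. Here individual preferences may be incomplete and intransitive, and the bound covers planners who are far from utilitarian. Echenique and Pourbabaee (2026) related $\varepsilon$-improving trades to the separation of belief sets, building on Rigotti et al. (2008). Dong-Xuan (2024) aggregated gradual perceptions under a common vNM function.

Several ingredients are borrowed. The planner who attains our bound uses the expected equally distributed equivalent of Fleurbaey (2010). In the utilitarian case her prior is the geometric pool, which Dietrich (2021) derived from consistency with updating. Sums of penalty functions are familiar from risk sharing (Barrieu and El Karoui, 2005). Our upper bound is an exponential-moment argument, akin to the information bound on selection bias of Russo and Zou (2016). The contribution is the exact margin and, in particular, the matching lower bound for all planners.

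Section 2 describes the model, and Section 3 states and proves the results. Section 4 treats variational Bewley planners and examines our assumptions. Section 5 concludes.

## 2 Setup

There are a finite state space $S$, individuals $N=\{1,\dots,n\}$ with $n\ge2$, and a planner $0$. Outcomes form a finite-dimensional Euclidean space $X$. Acts are maps $f:S\to X$, and outcomes are identified with constant acts. We write $\Delta(S)$ and $\Delta(N)$ for the probability simplices and $\mathbf 1$ for a vector of ones. Logarithms are natural, and $0\cdot\infty=0$.

**Definition 1 (Individuals).** Individual $i$ has a *variational Bewley preference* $(u_i,c_i)$. Here $u_i:X\to\mathbb R$ is affine and nonconstant, the *perception function* $c_i:\Delta(S)\to[0,\infty]$ is convex and lower semicontinuous with minimum $0$, and

$$f\succsim_i g\iff \sum_s p(s)u_i(f(s))+c_i(p)\ge\sum_s p(s)u_i(g(s))\quad\text{for all }p\in\Delta(S).$$

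The priors in $c_i^{-1}(0)$ are called *most plausible*. The following assumption is equivalent to the one in Nakamura (2025) and is maintained throughout.

**Assumption 1 (Preference Diversity).** The map $u=(u_1,\dots,u_n):X\to\mathbb R^N$ is onto.

Fix a direction $z\in X$ that benefits everyone, such as a dollar for each person. Rescale each pair $(u_i,c_i)$ so that $u(x+z)=u(x)+\mathbf 1$.

**Definition 2 (Social welfare functions).** A *social welfare function* is a continuous quasi-concave $W:\mathbb R^N\to\mathbb R$ such that $W(y)>W(y')$ whenever $y_i>y'_i$ for all $i$. It is *translation invariant* if $W(y+t\mathbf 1)=W(y)+t$ for all $y$ and $t$. It is *anonymous* if it is invariant under permutations of $N$.

A vector $\alpha\in\Delta(N)$ is a *marginal weight vector at $y$* if $W(y')\ge W(y)$ implies $\alpha\cdot y'\ge\alpha\cdot y$. One exists at every $y$, by the supporting hyperplane theorem and monotonicity. Let $\Lambda$ be the closed convex hull of all marginal weight vectors.

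For example, if $W(y)=\min_{\alpha\in A}\alpha\cdot y$ with $A\subseteq\Delta(N)$ closed and convex, then $\Lambda=A$. This covers weighted utilitarianism ($A$ is a singleton), maximin ($A=\Delta(N)$), and the generalized Gini criteria.

**Definition 3 (Planners).** A *$W$-planner* is a binary relation $\succsim_0$ on acts such that

1. for outcomes, $x\succsim_0x'$ if and only if $W(u(x))\ge W(u(x'))$;
2. if $g(s)\succ_0f(s)$ for all $s$, then $f\succsim_0g$ does not hold.

It is *rational* if it is also transitive and $f\succsim_0g$ holds whenever $f(s)\succsim_0g(s)$ for all $s$.

The *expected welfare planner* with prior $p$ ranks acts by $\sum_sp(s)W(u(f(s)))$. She is a complete and rational $W$-planner. The Paretian planners in Nakamura (2025) are $W$-planners with $W$ linear.

## 3 Results

For $\varepsilon\ge0$, we study the following axiom. The case $\varepsilon=0$ is Standard Pareto.

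**$\varepsilon$-Pareto.** For all acts $f,g$, if $f\succsim_i g+\varepsilon z$ for all $i\in N$, then $f\succsim_0g$.

Take a prior $p$ and an assignment $a:S\to\Lambda$ of weights to states. Draw a state $s$ from $p$, and then draw an individual from $a(s)$. Individual $i$ is drawn with probability $\mu_i=\sum_sp(s)a_i(s)$. Conditional on this, the state has distribution $p^i(s)=p(s)a_i(s)/\mu_i$. Define

$$\Phi(p,a)=\sum_{i:\mu_i>0}\mu_ic_i(p^i),\qquad m(W)=\sup_a\min_p\Phi(p,a),\qquad M(W)=\min_p\sup_a\Phi(p,a).$$

Thus $0\le m(W)\le M(W)\le\infty$. The proof below shows that the minima are attained.

**Theorem 1.** *Let $W$ be a social welfare function.*

*(i) Some $W$-planner satisfies $\varepsilon$-Pareto if and only if $\varepsilon\ge m(W)$.*

*(ii) Suppose that $W$ is translation invariant. Some rational $W$-planner satisfies $\varepsilon$-Pareto if and only if $\varepsilon\ge M(W)$. In that case an expected welfare planner does so.*

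Constant assignments already extend Nakamura's impossibility beyond variational Bewley planners.

**Corollary 1.** *For every $\alpha\in\Lambda$, we have $m(W)\ge\min_p\sum_i\alpha_ic_i(p)$. If $W(y)=\alpha\cdot y$, then $m(W)$ and $M(W)$ both equal this bound. If any $W$-planner satisfies Standard Pareto, then the individuals on whose utilities $W$ depends share a most plausible prior.*

In particular, if the perception functions are uniformly within $\delta$ of one another, then any utilitarian weights are compatible with $\delta$-Pareto.

We now turn to *entropic perceptions* (cf. Hansen and Sargent, 2001):

$$c_i(p)=\theta D(p\,\|\,q_i),\qquad D(p\,\|\,q)=\sum_sp(s)\log\frac{p(s)}{q(s)},$$

where $\theta>0$ is common and each $q_i$ has full support. For $b\in\mathbb R^N_+$, let

$$G(b)=\inf_{\alpha\in\Lambda}\prod_{i:\alpha_i>0}\Big(\frac{b_i}{\alpha_i}\Big)^{\alpha_i},\qquad R=\max_{\pi\in\Delta(N)}\sum_sG\big(\pi_1q_1(s),\dots,\pi_nq_n(s)\big),\qquad L=-\log R .$$

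We will see that the maximum is attained and that $0<R\le1$. Let $\eta=\max_{i,s}q_i(s)$. Call the state space *$k$-divisible* if it can be partitioned into blocks of $k$ states, with every $q_i$ constant on each block. The following is our main result.

**Theorem 2.** *Suppose that perceptions are entropic, and let $W$ be a social welfare function.*

*(i) With $\rho=n\eta$,*

$$-\theta\log(R+\rho)\ \le\ m(W)\ \le\ M(W)\ \le\ \theta L .$$

*If the state space is $k$-divisible with $k>n$, the same holds with $\rho=\frac nk(1-R)$.*

*(ii) Suppose that $W$ is translation invariant. Let $\pi$ attain $R$, and put $q_0(s)=G(\pi_1q_1(s),\dots,\pi_nq_n(s))/R$. The expected welfare planner with prior $q_0$ satisfies $\theta L$-Pareto. So does the $W$-planner defined as in Definition 1 from $W\circ u$ and $\theta D(\cdot\,\|\,q_0)$.*

Splitting every state into $k$ equally likely parts leaves $R$ unchanged, because $G$ is homogeneous of degree one. Both margins therefore converge to $\theta L$ as $k\to\infty$. In this limit, a planner with translation-invariant $W$ gains nothing by giving up completeness, transitivity, or expected utility.

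To interpret $L$, define

$$C=\min_{\pi\in\Delta(N)}\sup_{\alpha\in\Lambda}D(\alpha\,\|\,\pi),\qquad J_\alpha=-\log\sum_s\prod_iq_i(s)^{\alpha_i}=\min_p\sum_i\alpha_iD(p\,\|\,q_i).$$

The number $C$ is the Shannon capacity of a channel whose possible output distributions are the elements of $\Lambda$. Its minimizer $\pi^*$ is unique and belongs to $\Lambda$. The number $J_\alpha$ is a Rényi-type divergence among the beliefs.

**Corollary 2.** *Suppose that perceptions are entropic.*

*(i) If $q_1=\dots=q_n$, then $L=C$.*

*(ii) If $W(y)=\alpha\cdot y$, then $L=J_\alpha$ and $q_0\propto\prod_iq_i^{\alpha_i}$.*

*(iii) In general, $L\ge C+J_{\pi^*}$.*

*(iv) If $W$ is anonymous, then $\pi^*$ is uniform and $C=\max_{\alpha\in\Lambda}\sum_i\alpha_i\log(n\alpha_i)$, the largest Theil index of the weights. Among anonymous functions, $L$ is minimized exactly by those ordinally equivalent to $\sum_iy_i$.*

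*(v) If $W$ is anonymous, $q_1=\dots=q_n$, and $S$ can be partitioned into $n$ equally likely events, then $m(W)=M(W)=\theta C$.*

Some values of $C$ are as follows.

| Social welfare function | $C$ |
|---|---|
| Utilitarian | $0$ |
| Gini, with weight $(2j-1)/n^2$ on the $j$-th best off | at most $\log2-\frac12\approx0.193$, its limit as $n\to\infty$ |
| Average utility of the $r$ worst off | $\log(n/r)$ |
| Maximin | $\log n$ |
| Kolm–Pollak, $-\kappa^{-1}\log(\frac1n\sum_ie^{-\kappa y_i})$, any $\kappa>0$ | $\log n$ |

The maximin value has a simple source. Each individual accepts a loss of almost $\theta\log n$ on an event of probability $1/n$ in exchange for a large gain elsewhere. If the $n$ events cover $S$, someone bears that loss in every state. Since $C\le\log n$, no social welfare function needs a larger margin when the prior is common.

**Example 1.** Let $n=2$, $S=\{s_1,s_2\}$, and $b,\gamma\in[0,\frac12)$. Let $q_1=(\frac12+b,\frac12-b)$, $q_2=(\frac12-b,\frac12+b)$, and $W(y)=(\frac12+\gamma)\min_iy_i+(\frac12-\gamma)\max_iy_i$. Then $m(W)=M(W)=\theta L=\theta d$, where

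$$d=D\Big(\big(\tfrac12+\gamma,\tfrac12-\gamma\big)\,\Big\|\,\big(\tfrac12-b,\tfrac12+b\big)\Big).$$

For small parameters, $d$ is asymptotic to $2(\gamma+b)^2$. Inequality aversion and disagreement thus reinforce each other, but their cost is of second order. With $\gamma=0$ and beliefs of $51\%$ and $49\%$, Standard Pareto is impossible, yet a margin of about $0.0002\,\theta$ suffices.

The next result says that an almost Paretian planner is almost utilitarian, and that the individuals she weights almost agree.

**Corollary 3.** *Suppose that perceptions are entropic and that the state space is $k$-divisible with $k\ge2n$. If a $W$-planner satisfies $\varepsilon$-Pareto with $\varepsilon\le\theta/4$, then*

$$\max_{\alpha\in\Lambda}\|\alpha-\pi^*\|_1^2+\min_p\sum_i\pi_i^*\|p-q_i\|_1^2\le\frac{8\varepsilon}{\theta}.$$

In Example 1 with each state split into $k$ parts, the left side is $4(\gamma^2+b^2)$ and the margin $\theta d$ is feasible. Hence the order $\varepsilon/\theta$ cannot be improved for either term.

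We now give the proofs. Let $h(v)=\max_{\alpha\in\Lambda}\alpha\cdot v$. This function is nondecreasing and positively homogeneous, and $h(v+t\mathbf 1)=h(v)+t$.

**Lemma 1.** *(a) We have $h(v)>0$ if and only if $W(y-v)<W(y)$ for some $y$. (b) If $W$ is translation invariant, then $h(v)=\sup_y[W(y)-W(y-v)]$.*

**Proof.** If $h(v)>0$, then $\alpha\cdot v>0$ for a marginal weight vector $\alpha$ at some $y$. Hence $W(y-v)<W(y)$. Conversely, let $W(y-v)<W(y)$. By continuity, $W(y-t\mathbf 1)\ge W(y-v)$ for some $t>0$. A marginal weight vector $\alpha$ at $y-v$ then satisfies $\alpha\cdot v\ge t$. For (b), apply (a) to $v-t\mathbf 1$ for each real $t$. ∎

We use the minimax theorem in the following form. For a finite set $I$ and a nonempty convex set $K\subseteq\mathbb R^I$,

$$\sup_{x\in K}\min_{j\in I}x_j=\min_{p\in\Delta(I)}\sup_{x\in K}p\cdot x. \tag{1}$$

Indeed, "$\le$" is clear. If the left side is $t<\infty$, separating $K$ from $\{x:x_j>t\text{ for all }j\}$ gives a minimizing $p$.

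**Proof of Theorem 1.** *Acceptable losses.* Let

$$B_i=\{w_i\in\mathbb R^S: p\cdot w_i\le c_i(p)\text{ for all }p\},\qquad B=\prod_iB_i .$$

For $w\in B$, write $w(s)=(w_i(s))_{i\in N}$. The premise of $\varepsilon$-Pareto holds for $(f,g)$ exactly when there is $w\in B$ with

$$u(f(s))=u(g(s))-w(s)+\varepsilon\mathbf 1\quad\text{for all }s. \tag{2}$$

By Assumption 1, every $w\in B$ arises in this way, with the vectors $u(g(s))$ chosen freely.

A proper lower semicontinuous convex function is the supremum of its affine minorants. Every affine function on $\Delta(S)$ has the form $p\mapsto p\cdot w_i$. Therefore $c_i(p)=\sup_{w_i\in B_i}p\cdot w_i$, and

$$\Phi(p,a)=\sup_{w\in B}\sum_sp(s)\,a(s)\cdot w(s).$$

In particular, $\Phi(\cdot,a)$ and $\sup_a\Phi(\cdot,a)$ are lower semicontinuous and attain their minima. Applying (1) for fixed $a$ gives $\min_p\Phi(p,a)=\sup_{w\in B}\min_sa(s)\cdot w(s)$. Maximizing over $a$ state by state, we obtain

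$$m(W)=\sup_{w\in B}\min_sh(w(s)),\qquad M(W)=\min_p\sup_{w\in B}\sum_sp(s)h(w(s)). \tag{3}$$

*Arbitrary planners.* Let $\varepsilon<m(W)$. By (3), some $w\in B$ has $h(w(s)-\varepsilon\mathbf 1)>0$ for all $s$. By Lemma 1(a), there are vectors $y_s$ with $W(y_s-w(s)+\varepsilon\mathbf 1)<W(y_s)$. Choose $g$ with $u(g(s))=y_s$, and choose $f$ satisfying (2). Then $\varepsilon$-Pareto requires $f\succsim_0g$, although $g(s)\succ_0f(s)$ for all $s$. No $W$-planner allows this.

Let $\varepsilon\ge m(W)$. Declare $f\succsim_0g$ when $W(u(f(s)))\ge W(u(g(s)))$ for at least one $s$. This is a $W$-planner. If (2) holds with $w\in B$, then (3) gives a state with $h(w(s)-\varepsilon\mathbf 1)\le0$. Lemma 1(a) then yields $f\succsim_0g$.

*Rational planners.* Let $W$ be translation invariant. By Lemma 1(b), equation (2) implies

$$W(u(g(s)))-W(u(f(s)))\le h(w(s))-\varepsilon. \tag{4}$$

If $\varepsilon\ge M(W)$, average (4) under a minimizing prior in (3). This shows that the expected welfare planner with that prior satisfies $\varepsilon$-Pareto.

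Now let $\varepsilon<M(W)$. Apply (1) to the convex hull of $\{(h(w(s)))_{s\in S}:w\in B\}$. Some finite convex combination of these vectors exceeds $\varepsilon$ in every state. We may perturb its coefficients to be rational and repeat terms. This gives $w^1,\dots,w^T\in B$ and $\delta>0$ with

$$\frac1T\sum_{t=1}^Th(w^t(s))>\varepsilon+\delta\quad\text{for all }s.$$

By Lemma 1(b), choose $y^t_s$ with $W(y_s^t)-W(y_s^t-w^t(s))>h(w^t(s))-\delta$. Adding a multiple of $\mathbf 1$ to $y^t_s$ preserves this inequality. We can therefore construct acts $g^t,f^t$ recursively so that $u(g^t(s))=y^t_s$, the pair $(f^t,g^t)$ satisfies (2) with $w^t$, and

$$W(u(g^{t+1}(s)))=W(u(f^t(s)))\quad\text{for all }s\text{ and }t<T.$$

A rational planner satisfying $\varepsilon$-Pareto has $f^t\succsim_0g^t$ and $g^{t+1}\succsim_0f^t$. Hence $f^T\succsim_0g^1$. But in every state,

$$W(u(g^1(s)))-W(u(f^T(s)))>\sum_t\big[h(w^t(s))-\delta-\varepsilon\big]>0,$$

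which contradicts Definition 3. ∎

**Proof of Corollary 1.** If $a\equiv\alpha$, then $\Phi(p,a)=\sum_i\alpha_ic_i(p)$. This proves the first two claims. If $W$ depends on $y_i$, Lemma 1(a) gives some $\alpha\in\Lambda$ with $\alpha_i>0$. By convexity, a single $\alpha\in\Lambda$ is positive for all such $i$. If $m(W)=0$, a minimizer of $\sum_i\alpha_ic_i$ is most plausible for all of them. ∎

**Proof of Theorem 2.** The Gibbs formula $\max_p[p\cdot v-D(p\,\|\,q)]=\log\sum_sq(s)e^{v(s)}$ gives

$$B_i=\Big\{w_i:\sum_sq_i(s)e^{w_i(s)/\theta}\le1\Big\}.$$

Since $h$ is positively homogeneous, we measure losses, welfare differences, and margins in units of $\theta$, and so set $\theta=1$.

*A variational formula.* Fix $\alpha\in\Delta(N)$ and $b\in\mathbb R^N_+$. The weighted arithmetic–geometric mean inequality gives

$$\inf\Big\{\sum_ib_ie^{v_i}:\alpha\cdot v\ge0\Big\}=\prod_{i:\alpha_i>0}(b_i/\alpha_i)^{\alpha_i}.$$

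To approach the infimum, equalize $b_ie^{v_i}/\alpha_i$ on the support of $\alpha$ and send the other coordinates to $-\infty$. If $b_i=0<\alpha_i$ for some $i$, both sides are zero. Taking the infimum over $\alpha\in\Lambda$,

$$G(b)=\inf\Big\{\sum_ib_ie^{v_i}:h(v)\ge0\Big\}. \tag{5}$$

Thus $G$ is upper semicontinuous, and $\min_ib_i\le G(b)\le\sum_ib_i$. It follows that $R$ is attained and lies in $(0,1]$.

*The upper bound.* Applying (5) to $v-h(v)\mathbf 1$ gives $G(b)e^{h(v)}\le\sum_ib_ie^{v_i}$. Define $\pi$ and $q_0$ as in (ii), which is possible for any $W$. For every $w\in B$,

$$\sum_sq_0(s)e^{h(w(s))}\le\frac1R\sum_i\pi_i\sum_sq_i(s)e^{w_i(s)}\le\frac1R. \tag{6}$$

By Jensen's inequality, $\sum_sq_0(s)h(w(s))\le L$. Hence $M(W)\le L$ by (3).

Suppose that $W$ is translation invariant and that (2) holds with $\varepsilon=L$. Then (4) and (6) give

$$\sum_sq_0(s)\exp\big[W(u(g(s)))-W(u(f(s)))\big]\le1 .$$

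By the Gibbs formula, this is the statement $f\succsim_0g$ for the second planner in (ii). By Jensen's inequality, it implies $f\succsim_0g$ for the first.

*The lower bound.* Let $q(s)=(q_i(s))_{i\in N}$ and

$$Y_s=\big\{(q_i(s)e^{v_i})_{i\in N}:h(v)\ge0\big\}\subseteq\mathbb R^N_+ .$$

Note that $q(s)\in Y_s$. Suppose that points $y_s\in Y_s$, generated by vectors $v(s)$, satisfy $\sum_sy_s\le r\mathbf 1$. Then $w(s)=v(s)-(\log r)\mathbf 1$ defines an element of $B$, and (3) gives $m(W)\ge-\log r$. It therefore suffices to find such points for every $r>R+\rho$.

Let $K=\sum_s\operatorname{conv}Y_s$. By (1) applied to $-K$, and by (5),

$$\inf_{y\in K}\max_iy_i=\max_{\pi\in\Delta(N)}\sum_s\inf_{y\in Y_s}\pi\cdot y=R.$$

Hence, for any $\delta>0$, there are $\bar y_s\in\operatorname{conv}Y_s$ with $\sum_s\bar y_s\le(R+\delta)\mathbf 1$.

The Shapley–Folkman lemma (Starr, 1969) says that a sum of points from the convex hulls of subsets of $\mathbb R^n$ can be rewritten so that all but at most $n$ summands lie in the sets themselves. Rewrite the sum in this way and replace each exceptional summand by $q(s)$. The removed vectors are nonnegative, so the new sum is at most $(R+\delta+n\eta)\mathbf 1$. This proves the bound with $\rho=n\eta$.

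*Divisible state spaces.* We first observe that

$$y\in Y_s,\ t\in[0,1]\quad\Longrightarrow\quad(1-t)q(s)+ty\in Y_s. \tag{7}$$

This holds because $\log(1-t+te^{v_i})\ge tv_i$ and $h$ is nondecreasing and positively homogeneous.

On a block $E$, the sets $Y_s$ equal a common set $Y_E$, and the vectors $q(s)$ equal a common vector $q_E$. By Carathéodory's theorem,

$$\bar y_E:=\frac1k\sum_{s\in E}\bar y_s=\sum_j\nu_jy^j$$

is a convex combination of at most $n+1$ points $y^j\in Y_E$, with all $\nu_j>0$. Let $k_j=\lceil(k-n)\nu_j\rceil$. Then $\sum_jk_j<k+1$, so $\sum_jk_j\le k$.

For each $j$, assign to $k_j$ states of $E$ the point

$$q_E+\frac{(k-n)\nu_j}{k_j}\,(y^j-q_E),$$

which lies in $Y_E$ by (7). Assign $q_E$ to the remaining states. The sum over $E$ is $nq_E+(k-n)\bar y_E$. Since $\sum_Ekq_E=\mathbf 1$, the sum over $S$ is at most

$$\Big[\frac nk+\Big(1-\frac nk\Big)(R+\delta)\Big]\mathbf 1 .$$

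As $\delta>0$ is arbitrary, the bound holds with $\rho=\frac nk(1-R)$. ∎

**Proof of Corollary 2.** By definition,

$$G\big(\pi_1q_1(s),\dots,\pi_nq_n(s)\big)=\inf_{\alpha\in\Lambda}e^{-D(\alpha\|\pi)}\prod_iq_i(s)^{\alpha_i}. \tag{8}$$

Parts (i) and (ii) follow at once.

For (iii), we use the redundancy–capacity theorem (Kemperman, 1974). For a compact set $\Lambda\subseteq\Delta(N)$, it provides a probability measure $\nu$ on $\Lambda$ whose mean $\pi^*$ satisfies

$$\int D(\alpha\,\|\,\pi^*)\,d\nu=\sup_{\alpha\in\Lambda}D(\alpha\,\|\,\pi^*)=C .$$

For every $\pi$, we have $\int D(\alpha\,\|\,\pi)\,d\nu=C+D(\pi^*\,\|\,\pi)$. This shows that $\pi^*$ is the unique minimizer, and $\pi^*\in\Lambda$ by convexity. The infimum in (8) is at most the geometric mean under $\nu$, and hence at most $e^{-C}\prod_iq_i(s)^{\pi_i^*}$. Summing over $s$ proves (iii).

If $W$ is anonymous, $\Lambda$ is permutation invariant, so the unique $\pi^*$ is uniform. This gives the formula for $C$. Moreover, $C=0$ only if $\Lambda=\{\pi^*\}$. By Lemma 1(a), this happens exactly when $W$ is ordinally equivalent to $\sum_iy_i$. Now (ii) and (iii) give the rest of (iv).

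For (v), take a strictly positive $\alpha\in\Lambda$. On the $j$-th event, put $w_i(s)=\theta\log(n\alpha_{i+j})$, with indices modulo $n$. Then $w\in B$. Since every cyclic shift of $\alpha$ is in $\Lambda$, we have $h(w(s))\ge\theta\sum_i\alpha_i\log(n\alpha_i)$ in every state. Strictly positive vectors are dense in $\Lambda$, because $\Lambda$ contains the uniform vector. Thus $m(W)\ge\theta C$. Theorem 2 and (i) give $M(W)\le\theta C$. ∎

**Verification of Example 1.** Let $a(s_1)=(\frac12-\gamma,\frac12+\gamma)$ and $a(s_2)=(\frac12+\gamma,\frac12-\gamma)$. These are the endpoints of $\Lambda$. The losses $w_i(s)=\theta\log(a_i(s)/q_i(s))$ lie in $B$, and $a(s)\cdot w(s)=\theta d$ in both states. Hence $m(W)\ge\theta d$.

Each vector $q(s)$ lies in $\Delta(N)$, and $\max_{\alpha\in\Lambda}D(\alpha\,\|\,q(s))=d$. Taking $\pi=(\frac12,\frac12)$ gives $R\ge e^{-d}$. All the inequalities in $\theta d\le m(W)\le M(W)\le\theta L\le\theta d$ are therefore equalities. ∎

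**Proof of Corollary 3.** Theorems 1 and 2 give $e^{-\varepsilon/\theta}\le R+\frac12(1-R)$. Hence $1-R\le2\varepsilon/\theta\le\frac12$, and $L\le(1-R)/R\le4\varepsilon/\theta$. By Corollary 2(iii), $C+J_{\pi^*}\le4\varepsilon/\theta$. Pinsker's inequality, $\|p-q\|_1^2\le2D(p\,\|\,q)$, completes the proof. ∎

## 4 Discussion

We first return to the class of planners in Nakamura (2025), and then examine the role of our assumptions.

### 4.1 Variational Bewley Planners

Nakamura showed that Standard Pareto implies $c_0\ge\max_i\alpha_ic_i$ and that this condition is not sufficient. The exact condition has a sum in place of the maximum.

**Proposition 1.** *A variational Bewley preference $(u_0,c_0)$ satisfies $\varepsilon$-Pareto if and only if there is $(\alpha,\beta)\in\mathbb R^N_+\times\mathbb R$ with*

$$u_0=\sum_i\alpha_iu_i+\beta\qquad\text{and}\qquad c_0(p)\ge\sum_i\alpha_i\big(c_i(p)-\varepsilon\big)\quad\text{for all }p.$$

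**Proof.** Let $\ell_i$ be the linear part of $u_i$, and assume $\varepsilon$-Pareto. Suppose that $\ell_i(x)\ge0$ for all $i\in N$. Applying the axiom to $f=tx+\varepsilon z$ and $g=0$ gives $t\ell_0(x)+\varepsilon\ell_0(z)\ge0$ for all $t>0$. Hence $\ell_0(x)\ge0$, and Farkas' lemma yields the form of $u_0$.

Given this form, (2) shows that $\varepsilon$-Pareto is equivalent to $\sum_i\alpha_i(p\cdot w_i-\varepsilon)\le c_0(p)$ for all $w\in B$ and all $p$. Taking the supremum over $w$ completes the proof. ∎

This gives an answer to Nakamura's open question whenever some prior has finite cost for everyone. For any strictly positive $\alpha\in\Delta(N)$, the planner

$$u_0=\sum_i\alpha_iu_i,\qquad c_0=\sum_i\alpha_ic_i-\min_p\sum_i\alpha_ic_i(p)$$

weights all individuals. She meets the least margin available to any planner with these weights. The axiom needs a unit $z$, but this planner does not: for given $u_0$, rescaling $(u_i,c_i)$ is offset by rescaling $\alpha_i$.

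### 4.2 The Role of the Assumptions

Without entropic perceptions, rationality can be infinitely costly, however many states there are.

**Example 2.** Let $n=2$, let $W$ be maximin, and let $|S|=2r-1$ with $r\ge2$. Let each $c_i$ be $0$ on $P=\{p:p(s)\le1/r\text{ for all }s\}$ and $\infty$ elsewhere.

No $w_i\in B_i$ is positive on $r$ states, since the uniform prior on those states lies in $P$. For every $w\in B$, some state therefore has $h(w(s))\le0$. Hence $m(W)=0$.

Given any $p$, choose a state $s$ with $p(s)>0$. Put all weight on individual 1 in state $s$ and on individual 2 elsewhere. Then $p^1\notin P$, so $M(W)=\infty$.

The common scale $\theta$ cannot be dropped either.

**Example 3.** Let $n=2$, let $W$ be maximin, and let $c_i=\theta_iD(\cdot\,\|\,q)$ with $q$ uniform and $\theta_1\ne\theta_2$. Define $t$ by $e^{-t/\theta_1}+e^{-t/\theta_2}=1$. For $w\in B$, the event $\{w_i>t\}$ has probability below $e^{-t/\theta_i}$. The two events cannot cover $S$, so $m(W)\le t$.

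Let $\lambda\in(0,1)$ with $\lambda|S|$ an integer. Put all weight on individual 1 on an event $E$ of size $\lambda|S|$, and on individual 2 elsewhere. Then

$$\Phi(p,a)\ge-\theta_1p(E)\log\lambda-\theta_2(1-p(E))\log(1-\lambda).$$

Averaging over $E$ gives

$$M(W)\ge\psi(\lambda):=-\theta_1\lambda\log\lambda-\theta_2(1-\lambda)\log(1-\lambda).$$

At $\lambda=e^{-t/\theta_1}$, we have $\psi=t$ and $\psi'=\theta_2-\theta_1\neq0$. Hence $\max\psi>t$, and the gap between the two margins persists as $|S|\to\infty$.

Finally, an anonymous planner cannot beat the utilitarian margin by giving up continuity or quasi-concavity of $W$. Suppose that $\varepsilon<\min_p\frac1n\sum_ic_i(p)$. By (1), some $w\in B$ is such that, in every state, $v=w(s)-\varepsilon\mathbf 1$ has a positive sum. Subtract the $n$ cyclic shifts of $v$ from $0$, one after another. The result is a negative multiple of $\mathbf 1$, so some step lowers $W$. By anonymity, $W(y-v)<W(y)$ for some $y$. The proof of the lower bound in Theorem 1(i) now applies unchanged.

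## 5 Concluding Remarks

We have determined the least margin by which the Pareto principle must be relaxed for variational Bewley individuals with diverse tastes, given any quasi-concave social welfare function in the sense of Definition 2. For entropic perceptions with a common scale, a planner can respect everyone and be averse to inequality at an explicit finite cost. On sufficiently divisible state spaces, the two conclusions of Nakamura's theorem hold up to an error of order $\sqrt{\varepsilon/\theta}$, and this order is optimal.

Two questions remain. We computed the margin of rational planners only for translation-invariant welfare functions; for others, $m(W)$ is still a lower bound. We also do not know which perception functions, besides the entropic ones, make the cost of rationality vanish as states become fine.
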